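# CONVERSES TO THE GENERALIZED DELTA METHOD FOR MONOTONE GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized delta method obtains the asymptotic distribution of solutions to a sampled generalized equation by differentiating the equation. We prove converses, at the rate $\sqrt\nu$, for Lipschitz data with finite variance. Consider a variational inequality whose mean mapping has a monotone directional derivative and whose noise covariance is nonsingular. An asymptotic distribution exists if and only if the set-valued part is proto-differentiable and the differentiated equation has only the zero solution. If the mean mapping is differentiable, asymptotic normality forces asymptotic linearity. Neither symmetry nor strong monotonicity is assumed. The proofs rest on an extension of the Brenier–McCann uniqueness theorem to convex perturbations of an arbitrary monotone operator. For strongly monotone equations in $\mathbb R^n$, $n\ge2$, with a general maximal monotone part, the converse fails, and we determine by how much. Convergence under $n$ suitable nonsingular noise covariances implies proto-differentiability of the mean equation, and no $n-1$ nonsingular covariances have this property.

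**Keywords:** generalized equations, variational inequalities, asymptotic distribution, proto-derivative, monotone operators, optimal transport.

## 1. Introduction

Constrained estimates, solutions of sampled stochastic programs, and equilibria of sampled games can be described as solutions $x^\nu\in\mathbb R^n$ of a generalized equation

$$0\in\frac1\nu\sum_{i=1}^\nu g(x,\xi_i)+N(x),\tag{1.1}$$

where the $\xi_i$ are i.i.d. and $N$ is maximal monotone. We call (1.1) a *variational inequality* when $N$ is the subdifferential of a convex function, such as the normal cone mapping of a convex set.

Let $x^*$ solve the mean equation $0\in Eg(x)+N(x)$. King [7] treated Lipschitz $g$ with $Eg$ strongly monotone. He showed that if $Eg$ has a directional derivative $G$ at $x^*$, and $N$ has a proto-derivative $N'$, then $\sqrt\nu(x^\nu-x^*)$ converges in distribution to the solution $u$ of

$$0\in c+G(u)+N'(u),\tag{1.2}$$

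where $c$ is centered normal with covariance $\Sigma=\operatorname{cov}g(x^*,\xi_1)$. He suggested that convergence should not be expected in a more general setting than his. This paper asks exactly when it takes place.

The difficulty is that a distribution carries much less information than a mapping. Let $T$ rotate each $z\in\mathbb R^2$ through the angle $\varepsilon\sin\log|z|$. For small $\varepsilon$, the mapping $T^{-1}$ is Lipschitz and strongly monotone, and it has no directional derivative at $0$. Yet if $g(x,\xi)=T^{-1}(x)+\xi$, $N=0$, and $\xi$ is standard normal, then $\sqrt\nu\,x^\nu$ is standard normal for every $\nu$.

We show that oscillation in a convex constraint or penalty cannot be hidden in this way. Under King's Lipschitz and moment assumptions we prove the following.

1. For a variational inequality in which $G$ exists and is monotone, and $\Sigma$ is nonsingular, a limit distribution exists if and only if $N'$ exists and (1.2) with $c=0$ has only the solution $0$ (Theorem 4.2). This applies to zero-sum games and Kuhn–Tucker systems, where strong monotonicity fails. If $Eg$ is strongly monotone, $\Sigma$ may be singular, and the sufficient condition in King's main theorem is necessary as it stands (Theorem 4.3).
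2. In both cases, if $Eg$ is differentiable at $x^*$, a normal limit occurs only when $x^\nu$ is asymptotically linear (Theorem 4.4).
3. For strongly monotone $Eg$ and arbitrary maximal monotone $N$, convergence under $n$ explicit nonsingular covariances is equivalent to proto-differentiability of $Eg+N$. No $n-1$ nonsingular covariances suffice (Theorem 4.5).

The first two results come from an identification theorem (Theorem 2.2). Let $G$ be any monotone operator, let $\varphi$ and $\psi$ be closed proper convex functions, and let the random vector $z$ have a density. If solutions of

$$z\in G(x)+\partial\varphi(x)\qquad\text{and}\qquad z\in G(y)+\partial\psi(y)\tag{1.3}$$

have the same distribution, then they are almost surely equal. The case $G=0$ is the uniqueness theorem of Brenier [2] and McCann [10] for gradients of convex functions. For general $G$ the solution mappings need not be gradients, and a different argument is required.

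Earlier work is of three kinds. The first derives limit distributions from differentiability; see King and Rockafellar [8], Davis, Drusvyatskiy and Jiang [5], and Brunel [3]. The sufficiency halves of our theorems follow [7] and [8], and our contribution is necessity. The second kind is deterministic. Christof and Wachsmuth [4] prove that directional differentiability of the solution mapping is equivalent to second-order epi-differentiability of the nonsmooth term. The third kind draws analytical conclusions from statistical hypotheses. Van der Vaart [17] does so using convergence under all local alternatives. Smirnov [16], for quantiles, and Ferger [6], for convex minimization, characterize convergence under a single distribution. They work on the line, where a monotone mapping can be read off from a quantile function. We know of no such characterization for variational inequalities that do not come from minimization.

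Section 2 proves the identification theorem, and Section 3 studies the limits of the difference quotients of the mean equation. The main results are in Section 4, with an example and remarks. The Appendix states the standard facts (M1)–(M4) about monotone operators that are used throughout.

## 2. Identification from the Distribution of a Solution

An operator $A:\mathbb R^n\rightrightarrows\mathbb R^n$ is *monotone* if $(z-z')\cdot(x-x')\ge0$ whenever $z\in A(x)$ and $z'\in A(x')$. It is *strictly monotone* if the inequality is strict for $x\ne x'$, and *strongly monotone* if $A-\delta I$ is monotone for some $\delta>0$. It is *maximal monotone* if it is monotone and has no proper monotone extension.

A set-valued mapping $J$ is *differentiable* at $z\in\operatorname{int}\operatorname{dom}J$, with derivative $B$, if $J(z)$ is a single point $x$ and the elements of $J(z+w)$ equal $x+Bw+o(|w|)$, uniformly.

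**Proposition 2.1.** *Let $A$ be maximal monotone, let $J=A^{-1}$, and let $\psi$ be closed, proper and convex. At Lebesgue-almost every $z\in\operatorname{dom}J$ the mapping $J$ is differentiable, and its value $x$ and derivative $B$ have the following properties.*

*(a) The kernel of $B$ is the orthogonal complement of its range.*

*(b) If $\bar z\in A(\bar x)$ and $(\bar z-z)\cdot(\bar x-x)=0$, then $\bar x-x=B(\bar z-z)$. In particular $B$ vanishes on $A(x)-A(x)$.*

*(c) $B$ vanishes on $\partial\psi(x)-\partial\psi(x)$.*

**Proof.** Differentiability almost everywhere is (M3). Monotonicity makes $B+B^T$ positive semidefinite. If $Bw=0$ or $B^Tw=0$, then $w\cdot(B+B^T)w=0$, so $(B+B^T)w=0$. Thus $B$ and $B^T$ have the same kernel, which is (a).

For (b), take any $(a,b)\in\operatorname{gph}A$. The function
$$s\mapsto\big(z+s(\bar z-z)-b\big)\cdot\big(x+s(\bar x-x)-a\big)$$
is affine, and it is nonnegative at $s=0$ and $s=1$. By maximality the segment from $(x,z)$ to $(\bar x,\bar z)$ lies in $\operatorname{gph}A$. Differentiating along it at $s=0$ gives the formula. The last assertion is the case $\bar x=x$.

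Part (c) is a variant of the chain rule of Ambrosio and Dal Maso [1]. Let $E_k$ be the set of differentiability points $z$ such that $\partial\psi(J(z))$ contains a vector of norm at most $k$, and $|J(w)-J(z)|\le k|w-z|$ for all differentiability points $w$ within $1/k$ of $z$. These sets cover the differentiability points at which $\partial\psi(J(z))\neq\emptyset$.

Divide $E_k$ into countably many pieces of diameter at most $1/k$. On a piece $E$, the function $\psi\circ J$ is Lipschitz with constant $k^2$, so it has a Lipschitz extension $\ell$ to $\mathbb R^n$. Almost every $z\in E$ is a point of outer density one of $E$ at which $\ell$ is differentiable. For such $z$ and any $p\in\partial\psi(J(z))$,
$$\ell(w)-\ell(z)\ge p\cdot(J(w)-J(z)),\qquad w\in E.$$
Since $E$ approaches $z$ from every direction, $\nabla\ell(z)=B^Tp$. Hence $B^Tp$ does not depend on $p$, and (c) follows from (a). □

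**Theorem 2.2.** *Let $G:\mathbb R^n\rightrightarrows\mathbb R^n$ be monotone, and let $\varphi,\psi$ be closed, proper and convex. Let $x,y,z$ be random vectors satisfying (1.3) almost surely, and suppose that $x$ and $y$ have the same distribution. If $z$ has a density, or if $G$ is strictly monotone, then $x=y$ almost surely.*

**Proof.** *Step 1: an identity.* Put $\theta=\psi-\varphi$ on $\operatorname{dom}\varphi\cap\operatorname{dom}\psi$. Both $x$ and $y$ lie in this set almost surely, since they have the same distribution. Suppose $a$ and $b$ lie in it and
$$z=g_a+p=g_b+q,\qquad g_a\in G(a),\quad g_b\in G(b),\quad p\in\partial\varphi(a),\quad q\in\partial\psi(b).\tag{2.1}$$
Then
$$\begin{aligned}\theta(a)-\theta(b)={}&[\varphi(b)-\varphi(a)-p\cdot(b-a)]+[\psi(a)-\psi(b)-q\cdot(a-b)]\\&+(g_b-g_a)\cdot(b-a),\end{aligned}$$
and the three terms are nonnegative. Thus $\theta(x)\ge\theta(y)$ almost surely. Since $\arctan\theta(x)$ and $\arctan\theta(y)$ have the same mean, $\theta(x)=\theta(y)$ almost surely.

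When $\theta(a)=\theta(b)$, all three terms vanish, so
$$p\in\partial\varphi(a)\cap\partial\varphi(b),\qquad q\in\partial\psi(a)\cap\partial\psi(b),\qquad (g_b-g_a)\cdot(b-a)=0.\tag{2.2}$$
This settles the strictly monotone case. From now on $z$ has a density. Enlarging $G$, we may assume that it is maximal monotone.

*Step 2: consecutive displacements are equal.* Let $J_\varphi$ and $J_\psi$ be the inverses of maximal monotone extensions of $G+\partial\varphi$ and $G+\partial\psi$. Choose a Borel null set $Z$ containing the exceptional sets of Proposition 2.1 for $(J_\varphi,\psi)$ and for $(J_\psi,\varphi)$. Call a triple $(a,b,z)$ *good* if it has a decomposition (2.1), $\theta(a)=\theta(b)$, and $z\notin Z$. The triples having such a decomposition form a $\sigma$-compact set, so the good triples form a Borel set. The random triple $(x,y,z)$ is almost surely good.

We claim that if $(a,b,z)$ and $(b,c,w)$ are good, then
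$$c-b=b-a.\tag{2.3}$$
Decompose $z$ as in (2.1), and likewise write $w=\tilde g_b+\tilde p=g_c+\tilde q$. By (2.2),
$$\tilde p\in\partial\varphi(b)\cap\partial\varphi(c),\qquad \tilde q\in\partial\psi(b)\cap\partial\psi(c),\qquad (g_c-\tilde g_b)\cdot(c-b)=0.$$
We have $J_\varphi(w)=J_\psi(z)=\{b\}$. Let $B$ be the derivative of $J_\varphi$ at $w$, and let $C$ be that of $J_\psi$ at $z$. Let $L$ be the subspace spanned by
$$G(b)-G(b),\qquad\partial\varphi(b)-\partial\varphi(b),\qquad\partial\psi(b)-\partial\psi(b).$$
By Proposition 2.1(b) and (c), both $B$ and $C$ vanish on $L$. We now apply Proposition 2.1(b) three times.

First, $g_a+q\in(G+\partial\psi)(a)$, and $g_a+q-z=g_a-g_b$ is orthogonal to $a-b$. Hence $a-b=C(g_a-g_b)$. By Proposition 2.1(a), $a-b$ is orthogonal to $L$.

Second, $z\in(G+\partial\varphi)(a)$, and
$$z-w=(g_a-g_b)+(g_b-\tilde g_b)+(p-\tilde p)\in(g_a-g_b)+L.$$
Thus $z-w$ is orthogonal to $a-b$, and
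$$a-b=B(z-w)=B(g_a-g_b)=B(q-p).$$

Third, $g_c+\tilde p\in(G+\partial\varphi)(c)$, and $g_c+\tilde p-w=g_c-\tilde g_b$ is orthogonal to $c-b$. Since $p-\tilde p$ and $q-\tilde q$ lie in $L$,
$$c-b=B(g_c-\tilde g_b)=B(\tilde p-\tilde q)=B(p-q).$$
This proves (2.3).

*Step 3: iteration.* Let $x_0$ have the distribution of $x$. Given the past, draw $(x_{k+1},z_k)$ from the conditional distribution of $(y,z)$ given $x=x_k$. Since $y$ has the distribution of $x$, every triple $(x_k,x_{k+1},z_k)$ has the distribution of $(x,y,z)$, and is therefore almost surely good. By (2.3),
$$x_k=x_0+k(x_1-x_0)\quad\text{almost surely}.$$
So $|x_k|\to\infty$ on the event $x_1\ne x_0$. All the $x_k$ have the same distribution, so this event has probability zero. □

**Corollary 2.3.** *Suppose in Theorem 2.2 that $z$ has an everywhere positive density. If $A$ and $A'$ are maximal monotone extensions of $G+\partial\varphi$ and $G+\partial\psi$, then $A=A'$.*

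**Proof.** The inverses of $A$ and $A'$ have a common value at almost every point of $\mathbb R^n$. Their domains equal $\mathbb R^n$ by (M2), and Proposition A1 applies. □

## 3. Limits of the Difference Quotients

In this section $D$ is a closed ball centered at $x^*$, $f:D\to\mathbb R^n$ is Lipschitz, $N$ is maximal monotone, and $v^*=-f(x^*)\in N(x^*)$. For $t>0$ put
$$f_t(u)=\frac{f(x^*+tu)-f(x^*)}t,\qquad N_t(u)=\frac{N(x^*+tu)-v^*}t.$$
Convergence of set-valued mappings means Painlevé–Kuratowski convergence of their graphs. With this convergence the closed subsets of a Euclidean space form a compact metrizable space.

The mapping $N$ is *proto-differentiable* at $(x^*,v^*)$ if $N_t$ has a limit $N'$ as $t\downarrow0$. The *contingent derivative* $N^+$ has graph $\limsup_{t\downarrow0}\operatorname{gph}N_t$. This is the union of the graphs of all cluster points of $N_t$.

Call $(G,H)$ a *tangent pair* if, along some sequence $t_k\downarrow0$, we have $f_{t_k}\to G$ locally uniformly and $N_{t_k}\to H$. Let $\mathcal A$ be the set of sums $G+H$ of tangent pairs.

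**Proposition 3.1.** *(a) Every sequence $t_k\downarrow0$ has a subsequence that defines a tangent pair. Every tangent pair is attained along a subsequence of $\nu^{-1/2}$, $\nu=1,2,\dots$.*

*(b) In a tangent pair, $G$ is Lipschitz with $G(0)=0$, and $H$ is maximal monotone with $0\in H(0)$. If $N$ is the subdifferential of a closed proper convex function, so is $H$.*

*(c) If $G$ is monotone on $\operatorname{dom}H$, then $G+H$ is maximal monotone. If $f$ is strongly monotone on $D\cap\operatorname{dom}N$, then $G$ is strongly monotone on $\operatorname{dom}H$, and $(G+H)^{-1}$ is a Lipschitz function on $\mathbb R^n$.*

*(d) The set $\mathcal A$ is connected, and is invariant under $A\mapsto s^{-1}A(s\,\cdot)$ for $s>0$. It has exactly one element if and only if $f+N$ is proto-differentiable at $(x^*,0)$.*

**Proof.** The first assertion of (a) follows from compactness and the Arzelà–Ascoli theorem. Multiplying $t_k$ by factors tending to $1$ does not change the limits, so we may replace $t_k$ by $\lceil t_k^{-2}\rceil^{-1/2}$. Part (b) follows from (M4).

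For (c), let $\lambda>0$ be so small that $\lambda G$ is a contraction. For each $w$, the mapping $u\mapsto(I+\lambda H)^{-1}(w-\lambda G(u))$ has a fixed point. So $I+\lambda(G+H)$ is onto, and (M1) gives maximality. Strong monotonicity passes to the limit with the same modulus, and (M1) gives the last assertion.

For (d), observe that $\mathcal A$ is the set of cluster points, as $t\downarrow0$, of
$$t\mapsto t^{-1}[\operatorname{gph}(f+N)-(x^*,0)].$$
This is a continuous curve in a compact metrizable space, so its cluster set is connected. Replacing $t_k$ by $st_k$ gives the invariance. □

**Proposition 3.2.** *Suppose that for every tangent pair, $G$ is monotone on $\operatorname{dom}H$ and $(G+H)^{-1}(0)=\{0\}$. Then there are $\varepsilon,\kappa,\eta>0$ with the following property. For each continuous $e:D\to\mathbb R^n$, every solution of*
$$0\in f(x)+e(x)+N(x),\qquad|x-x^*|\le\varepsilon,$$
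*satisfies $|x-x^*|\le\kappa\|e\|_\infty$, and a solution exists if $\|e\|_\infty<\eta$.*

**Proof.** If no $\varepsilon$ and $\kappa$ give the bound, there are perturbations $e_k$ and solutions $x_k\to x^*$ with $t_k=|x_k-x^*|>k\|e_k\|_\infty$. Along a subsequence we obtain a tangent pair and a unit vector $u=\lim(x_k-x^*)/t_k$ with $0\in G(u)+H(u)$. This is a contradiction. We may take $\varepsilon$ smaller than the radius of $D$.

For existence, fix a tangent pair, put $R=(I+H)^{-1}$, and define
$$\Phi^s(w)=(1-s)G(Rw)+sRw+w-Rw,\qquad0\le s\le1.$$
If $\Phi^s(w)=0$, then $u=Rw$ satisfies $0\in(1-s)G(u)+su+H(u)$. This forces $u=0$, by hypothesis when $s=0$ and by monotonicity when $s>0$. Then $w=0$. Since $\Phi^1=I$, the mapping $\Phi^0$ has Brouwer degree one on the unit ball. Let $m=\min_{|w|=1}|\Phi^0(w)|>0$.

Put $R_t=(I+N_t)^{-1}$. By (M4) we can fix $t\le\varepsilon$ such that $f_t(R_tw)+w-R_tw$ is within $m/2$ of $\Phi^0(w)$ for $|w|\le1$. If $\|e\|_\infty<tm/2$, then
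$$w\mapsto f_t(R_tw)+w-R_tw+t^{-1}e(x^*+tR_tw)$$
has a zero in the unit ball. The point $x^*+tR_tw$ is the required solution. □

We next ask how much Gaussian distributions reveal about $\mathcal A$ when there is no convex structure. Let $f$ be strongly monotone on $D\cap\operatorname{dom}N$. Call a covariance matrix $\Sigma$ *admissible* if, for $z\sim\mathcal N(0,\Sigma)$, the distribution of $A^{-1}(z)$ is the same for all $A\in\mathcal A$. Write $e_1,\dots,e_n$ for the coordinate vectors.

The next proof recovers a monotone operator from the least norms of its values. For convex subdifferentials a single norm suffices [13]; here we use $n$ of them.

**Proposition 3.3.** *Let $f$ be strongly monotone on $D\cap\operatorname{dom}N$, and let $\Sigma_0$ be nonsingular and admissible.*

*(a) For $z\sim\mathcal N(0,\Sigma_0)$, the common distribution of $A^{-1}(z)$ is that of $T_0(z)$ for some Lipschitz, positively homogeneous $T_0$.*

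*(b) If $\Sigma_j=\Sigma_0+e_je_j^T$ is also admissible for $j=1,\dots,n-1$, then $\mathcal A$ has exactly one element.*

**Proof.** Let $\Sigma$ be nonsingular and admissible, and put $q(z)=z\cdot\Sigma^{-1}z$. Write $z\sim\mathcal N(0,\Sigma)$ as $\chi\,\omega$, where $\chi=q(z)^{1/2}$. Then $\omega$ is independent of $\chi$ and has support $\{q=1\}$.

Let $T=A^{-1}$ with $A\in\mathcal A$, and let $h$ be bounded and continuous. By Proposition 3.1(d), the distribution of $T(sz)$ does not depend on $A$, for any $s>0$. Hence neither does
$$\int_0^\infty E\,h(T(r\omega))\;r^{n-1}e^{-r^2/(2s^2)}\,dr.$$
By uniqueness of Laplace transforms and continuity in $r$,
$$\text{the distribution of }T(r\omega)\text{ does not depend on }A,\text{ for each }r\ge0.\tag{3.1}$$

Applying (3.1) to $A$ and its rescalings shows that $T(r\omega)$ has the distribution of $rT(\omega)$. Thus (a) holds with $T_0(z)=q(z)^{1/2}\,T(z/q(z)^{1/2})$ and $T_0(0)=0$.

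For (b), take supports in (3.1). The set $T(\{q=r^2\})$ does not depend on $A$. Hence, for each $u$, neither does the set of numbers $q(A(u))$. In particular all $A\in\mathcal A$ have the same domain, which contains $0$.

Let $V$ be the span of this domain, $\Omega$ its relative interior, and $P$ the orthogonal projection on $V$. By maximality $A(u)=A_V(u)+V^\perp$, where $A_V(u)=A(u)\cap V$ defines a maximal monotone operator on $V$. We may assume $V\ne\{0\}$. Let $S_j$ be the restriction of $P\Sigma_j$ to $V$. The functions
$$\rho_j(u)=\min_{z\in A(u)}z\cdot\Sigma_j^{-1}z=\min_{p\in A_V(u)}p\cdot S_j^{-1}p,\qquad j=0,\dots,n-1,$$
do not depend on $A$.

Fix $\bar A\in\mathcal A$, and fix $u\in\Omega$ at which $\bar A_V$ is differentiable. Such points are dense in $\Omega$, and $\rho_0$ is continuous at each of them.

We first show that $A_V(u)$ is a single point for every $A\in\mathcal A$. Take $p\in A_V(u)$ and put $r=S_0^{-1}p$. For small $s>0$, every $p'\in A_V(u+sr)$ satisfies $(p'-p)\cdot r\ge0$. The Cauchy–Schwarz inequality then gives $p'\cdot S_0^{-1}p'\ge p\cdot S_0^{-1}p$. Letting $s\downarrow0$, we obtain $\rho_0(u)\ge p\cdot S_0^{-1}p$. So every point of the convex set $A_V(u)$ minimizes the same strictly convex function on it, and the set is a single point.

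For this point $p$ and $r=S_0^{-1}p$, the Sherman–Morrison formula gives
$$\rho_0(u)=r\cdot\Sigma_0r,\qquad\rho_0(u)-\rho_j(u)=\frac{(e_j\cdot r)^2}{1+Pe_j\cdot S_0^{-1}Pe_j},\quad1\le j<n.$$
These equations leave at most $2^n$ possibilities for $r$, and so for $p$. The corresponding sets $\{A\in\mathcal A\mid p\in A(u)\}$ are closed and disjoint, and they cover $\mathcal A$. By connectedness only one is nonempty.

Thus all the operators $A_V$ agree on a dense subset of $\Omega$. They coincide by Proposition A1. □

**Example 3.4.** Let $n\ge2$, and let $\Sigma_1,\dots,\Sigma_{n-1}$ be any nonsingular covariance matrices. We construct an equation for which they are all admissible although $\mathcal A$ is infinite. The construction uses a flow of the kind introduced by Nambu [12].

Put $q_j(z)=z\cdot\Sigma_j^{-1}z$. Let $k$ be the largest number of the gradients $\nabla q_j$ that are linearly independent at some point $z_0$. Take $k$ such gradients, and add constant vector fields to obtain gradient fields $a_1,\dots,a_{n-1}$ that are independent at $z_0$. Define $Y$ by
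$$Y(z)\cdot w=\det(w,a_1(z),\dots,a_{n-1}(z)).$$
The field $Y$ is homogeneous of degree $k$, and $Y(z_0)\neq0$. It is divergence-free, by equality of mixed partial derivatives. By the choice of $k$ it is orthogonal to every $\nabla q_j$.

Put
$$Y_1=q_1^{(1-k)/2}\,Y,\qquad W=\sin(\log q_1)\,Y_1,$$
with value $0$ at the origin. Both fields are Lipschitz. Away from the origin they are smooth, divergence-free, and orthogonal to every $\nabla q_j$. The time-$\varepsilon$ map $T$ of the flow of $W$ therefore preserves Lebesgue measure and each $q_j$. Hence $t^{-1}T(t\,\cdot)$ preserves each $\mathcal N(0,\Sigma_j)$, for every $t>0$.

For small $\varepsilon$, the mapping $T^{-1}-I$ has Lipschitz constant at most $1/2$. Take $x^*=0$, $f=\frac12I$ and $N=T^{-1}-\frac12I$. Then $N$ is continuous and monotone, hence maximal monotone. The inverses of the members of $\mathcal A$ are the cluster points of $t^{-1}T(t\,\cdot)$. So each $\Sigma_j$ is admissible, with common distribution $\mathcal N(0,\Sigma_j)$.

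However, $t^{-1}T(tz_0)$ is the image of $z_0$ under the flow of $Y_1$ at time $\varepsilon\sin\log(t^2q_1(z_0))$. It oscillates along a nontrivial arc as $t\downarrow0$, so $\mathcal A$ is infinite.

## 4. Asymptotics

Throughout this section $N$ is maximal monotone, $x^*$ solves $0\in Eg(x)+N(x)$, and $D$ is a closed ball centered at $x^*$. We use the notation of Section 3 with $f=Eg$. The probabilistic assumptions are those of [7], and they are always in force.

**Probabilistic Assumptions**

P.1 The $\xi_i$ are i.i.d., and $g(x,\cdot)$ is measurable for each $x\in D$.

P.2 Each $g(\cdot,\xi)$ is Lipschitz on $D$ with constant $a(\xi)$, where $Ea(\xi_1)^2<\infty$.

P.3 $E|g(x^*,\xi_1)|^2<\infty$.

Put $\Sigma=\operatorname{cov}g(x^*,\xi_1)$ and
$$w^\nu(x)=\nu^{-1/2}\sum_{i=1}^\nu\big(g(x,\xi_i)-Eg(x)\big),\qquad z^\nu=-w^\nu(x^*).$$
By [7; Theorem A3], $w^\nu$ converges in distribution in $\mathcal C(D:\mathbb R^n)$ to a centered Gaussian element. In particular $z^\nu$ converges to $\mathcal N(0,\Sigma)$.

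Let $K$ be the closed convex cone generated by $\operatorname{dom}N-x^*$. It contains $\operatorname{dom}H$ for every tangent pair $(G,H)$. Each theorem specifies which of the following assumptions it uses.

**Analytical Assumptions**

A.1 $N=\partial\varphi$ for a closed proper convex function $\varphi$.

A.2 $Eg$ has a directional derivative $G(u)=(Eg)'(x^*;u)$ in every direction $u$, and $G$ is monotone on $K$.

A.3 $Eg$ is strongly monotone on $D\cap\operatorname{dom}N$.

If $Eg$ is monotone, or strongly monotone, on $D\cap\operatorname{dom}N$, then its directional derivative has the same property on $K$. Under A.2 the first member of every tangent pair is this derivative $G$.

A *solution sequence* is a sequence of random vectors $x^\nu$ that converges to $x^*$ in probability and solves (1.1) with probability tending to one. We write $u^\nu=\sqrt\nu(x^\nu-x^*)$.

**Proposition 4.1.** *(a) Under the hypothesis of Proposition 3.2, and in particular under A.3, solution sequences exist, and $\{u^\nu\}$ is tight for each of them.*

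*(b) Let $\{u^\nu\}$ be tight, and let the tangent pair $(G,H)$ be attained along a subsequence of $\nu^{-1/2}$. Along a further subsequence, $(z^\nu,u^\nu)$ converges in distribution to a pair $(z,u)$ with $z\sim\mathcal N(0,\Sigma)$ and $z\in G(u)+H(u)$ almost surely.*

**Proof.** For (a), apply Proposition 3.2 with $e=\nu^{-1/2}w^\nu$. The solution set in that proposition is compact and has closed graph as a function of $e$, so it has a Borel selection.

For (b), put $t=\nu^{-1/2}$. With probability tending to one,
$$y^\nu:=-w^\nu(x^\nu)-f_t(u^\nu)\in N_t(u^\nu).$$
Tightness of $\{w^\nu\}$ gives $w^\nu(x^\nu)-w^\nu(x^*)\to0$ in probability. Pass to a subsequence along which $(z^\nu,u^\nu)$ converges in distribution to some $(z,u)$. Then $(u^\nu,y^\nu)$ converges in distribution to $(u,z-G(u))$. The distance functions of $\operatorname{gph}N_t$ converge locally uniformly to that of $\operatorname{gph}H$. Hence this limit lies in $\operatorname{gph}H$ almost surely. □

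We can now prove the main result.

**Theorem 4.2.** *Suppose that P.1–3 and A.1–2 hold and that $\Sigma$ is nonsingular. The following are equivalent.*

*(a) For some solution sequence, $\sqrt\nu(x^\nu-x^*)$ converges in distribution.*

*(b) $N$ is proto-differentiable at $(x^*,-Eg(x^*))$, and $u=0$ is the only solution of $0\in G(u)+N'(u)$.*

*In that case (1.2), with $c\sim\mathcal N(0,\Sigma)$, almost surely has exactly one solution $u$, and $\sqrt\nu(x^\nu-x^*)$ converges in distribution to $u$ for every solution sequence. Given $G$ and $\Sigma$, the distribution of $u$ determines $N'$.*

**Proof.** Assume (a), and let $\mu$ be the limit distribution. Let $(G,H)$ be any tangent pair. By Proposition 3.1, $H$ is a convex subdifferential and $A=G+H$ is maximal monotone. Let $z\sim\mathcal N(0,\Sigma)$. By Propositions 3.1(a) and 4.1(b), together with (M3), $A^{-1}(z)$ is almost surely a single point, and this point has distribution $\mu$.

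Given two tangent pairs $(G,H_1)$ and $(G,H_2)$, apply Corollary 2.3 with the restriction of $G$ to $K$ as the monotone operator. It gives $G+H_1=G+H_2$, so $H_1=H_2$. Thus $N_t$ has only one cluster point, and $N'$ exists.

The graph of $A=G+N'$ is a cone, by Proposition 3.1(d). The domain of $A^{-1}$ is dense, hence equal to $\mathbb R^n$ by (M2). Therefore $A^{-1}(0)$ is a bounded cone, and so equals $\{0\}$. This proves (b).

Assume (b). By Proposition 4.1, solution sequences exist, $\{u^\nu\}$ is tight, and every subsequential limit $(z,u)$ of $(z^\nu,u^\nu)$ satisfies $u\in(G+N')^{-1}(z)$. By (M3) this set is almost surely a single point. Thus
$$(z^\nu,u^\nu)\xrightarrow[\mathcal D]{}(z,J(z)),\tag{4.1}$$
where $J=(G+N')^{-1}$. Taking $c=-z$ gives (a) and the stated limit.

Finally, suppose two such equations have the same $G$, the same $\Sigma$, and the same limit distribution. Both limits lie almost surely in the intersection of the two cones $K$. Apply Corollary 2.3 with $G$ restricted to that intersection. It shows that the two proto-derivatives are equal. □

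When $\Sigma$ is singular the noise explores only a subspace, and full proto-differentiability need not be necessary. The main theorem of [7] uses a weaker hypothesis, which for variational inequalities is exactly right.

**Theorem 4.3.** *Suppose that P.1–3 and A.1–3 hold, with $\Sigma$ arbitrary, and let $\{x^\nu\}$ be a solution sequence. Then $\sqrt\nu(x^\nu-x^*)$ converges in distribution if and only if*
$$F=\{u\mid0\in c+G(u)+N^+(u)\},\qquad c\sim\mathcal N(0,\Sigma),$$
*is almost surely a single point.*

**Proof.** Put $z=-c$, so that $F=\{A^{-1}(z)\mid A\in\mathcal A\}$. If $F$ is almost surely a single point, Proposition 4.1 gives (4.1) with $J=A^{-1}$ for any $A\in\mathcal A$.

Conversely, suppose $u^\nu$ converges in distribution. By Proposition 4.1(b), all the $A^{-1}(z)$ have the same distribution. Since $G$ is strongly monotone on $K$, Theorem 2.2 shows that any two of them agree almost surely. The mappings $A^{-1}$ are continuous, so they all agree on the range of $\Sigma$. Thus $F$ is a single point whenever $c$ lies in that range. □

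The next proof applies the identification theorem to two independent copies of the limit equation. The device of doubling and rotating is familiar from the study of Gaussian extremizers; see Lieb [9].

**Theorem 4.4.** *Assume the hypotheses of Theorem 4.2 or of Theorem 4.3, and let $Eg$ be differentiable at $x^*$. For a solution sequence the following are equivalent.*

*(a) $\sqrt\nu(x^\nu-x^*)$ converges to a normal distribution, with any mean and any covariance, possibly singular.*

*(b) For some matrix $B$,*
$$\sqrt\nu(x^\nu-x^*)=-\frac1{\sqrt\nu}\sum_{i=1}^\nu B\big(g(x^*,\xi_i)-Eg(x^*)\big)+o_P(1).$$

*If $\Sigma$ is nonsingular, these hold if and only if condition (b) of Theorem 4.2 holds and $\operatorname{gph}N'$ is a linear subspace.*

**Proof.** Clearly (b) implies (a). Assume (a). By the preceding proofs, (4.1) holds with $J=(G+\partial h)^{-1}$ for some closed proper convex $h$. Now $G$ is linear, so it is monotone on the subspace $V=K-K$, and strictly monotone there under A.3.

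Let $m=EJ(z)\in V$. Put $\bar J=J-m$ and $\bar h(u)=h(u+m)+Gm\cdot u$. Then $\bar J=(G+\partial\bar h)^{-1}$, and $\bar J(z)$ is centered normal with values in $V$.

Let $Z=(z_1,z_2)$ consist of two independent copies of $z$. On $\mathbb R^{2n}$ define
$$\mathbf G(a,b)=(Ga,Gb),\qquad\mathbf J(a,b)=(\bar J(a),\bar J(b)),$$
$$\mathbf h(a,b)=\bar h(a)+\bar h(b),\qquad U(a,b)=2^{-1/2}(a+b,\,a-b).$$
The mapping $U$ is an orthogonal involution that commutes with $\mathbf G$ and preserves $V\times V$. Hence $X=\mathbf J(Z)$ and $Y=U\mathbf J(UZ)$ satisfy
$$Z\in\mathbf GX+\partial\mathbf h(X),\qquad Z\in\mathbf GY+\partial(\mathbf h\circ U)(Y).$$

Each of $Z$ and $X$ is a pair of independent, identically distributed centered normal vectors. So $U$ preserves both distributions, and $Y$ has the distribution of $X$. Theorem 2.2, with $\mathbf G$ restricted to $V\times V$, gives $X=Y$. In particular, almost surely,
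$$\bar J\Big(\frac{z_1+z_2}{\sqrt2}\Big)=\frac{\bar J(z_1)+\bar J(z_2)}{\sqrt2}.$$

Take conditional expectations given $z_1$, and expand $\bar J$ in Hermite polynomials on the range of $\Sigma$. On the left, the component of degree $k$ is multiplied by $2^{-k/2}$, by Mehler's formula. The right side becomes $2^{-1/2}\bar J(z_1)$. Only the component of degree one can be nonzero, so $J(z)=m+Bz$ almost surely for some matrix $B$.

In the setting of Theorem 4.2, $J$ is positively homogeneous. In that of Theorem 4.3, it is continuous with $J(0)=0$. In both cases $m=0$. Now (4.1) gives $u^\nu-Bz^\nu\to0$ in probability, which is (b).

If $\Sigma$ is nonsingular, then $B$ is monotone, and Proposition A1 gives $J=B$ everywhere. So $\operatorname{gph}N'=\{(Bz,z-GBz)\mid z\in\mathbb R^n\}$ is a subspace. Conversely, if this graph is a subspace and Theorem 4.2(b) holds, then $J$ is linear and (a) follows. □

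Finally we drop A.1 and A.2, and return to the full generality of [7].

**Theorem 4.5.** *Suppose that P.1–3 and A.3 hold.*

*(a) For any solution sequence, $\sqrt\nu(x^\nu-x^*)$ converges in distribution if and only if $\Sigma$ is admissible. Thus, for a given mean equation, convergence depends on the noise only through $\Sigma$. If $\Sigma$ is nonsingular, any limit is distributed as a Lipschitz, positively homogeneous function of $c\sim\mathcal N(0,\Sigma)$.*

*(b) Let $\Sigma_0$ be nonsingular. Convergence holds for each of the $n$ covariances*
$$\Sigma_0,\quad\Sigma_0+e_1e_1^T,\quad\dots,\quad\Sigma_0+e_{n-1}e_{n-1}^T$$
*if and only if $Eg+N$ is proto-differentiable at $(x^*,0)$. It then holds for every covariance.*

*(c) Let $n\ge2$, and let $\Sigma_1,\dots,\Sigma_{n-1}$ be any nonsingular covariances. There is a mean equation satisfying A.2 and A.3, with $Eg$ linear, such that $Eg+N$ is not proto-differentiable at $(x^*,0)$, yet $\sqrt\nu(x^\nu-x^*)$ converges to $\mathcal N(0,\Sigma_j)$ whenever $\Sigma=\Sigma_j$.*

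**Proof.** By Propositions 3.1 and 4.1, $\{u^\nu\}$ is tight, and its subsequential limit distributions are exactly those of $A^{-1}(z)$ for $A\in\mathcal A$. This and Proposition 3.3(a) prove (a). Part (b) follows from Propositions 3.3(b) and 3.1(d). Part (c) is Example 3.4. □

**Example 4.6.** Consider the game
$$\min_{p\in P}\ \max_{q\in Q}\ E\,k(p,q,\xi),$$
where $P$ and $Q$ are arbitrary closed convex sets and $Ek$ is finite and convex-concave. The first-order conditions of the sampled game have the form (1.1), with $g=(\nabla_pk,-\nabla_qk)$ and $N$ the normal cone mapping of $X=P\times Q$. If $k$ is affine in $q$ and $Q$ is a cone, these are the Kuhn–Tucker conditions of a convex program with conic expectation constraints. Then A.3 fails unless $Q=\{0\}$.

Suppose that P.1–3 hold at a saddle point $x^*$, that $Eg$ is directionally differentiable there, and that $\Sigma$ is nonsingular. Then A.1–2 hold. If $\Pi_X$ denotes the projection on $X$, then
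$$(I+N_t)^{-1}(w)=t^{-1}\big[\Pi_X(x^*+v^*+tw)-x^*\big].$$
By (M4) and Theorem 4.2, a limit distribution at the rate $\sqrt\nu$ exists exactly when $\Pi_X$ is directionally differentiable at $x^*-Eg(x^*)$ and the differentiated game has only the zero solution.

There are planar convex sets whose projection is not directionally differentiable at some point [15]. If $P$ is such a set and $p^*-\nabla_pEk(x^*)$ is such a point, no payoff satisfying these assumptions produces a limit distribution at this rate.

**Remark 4.7.** Theorem 4.2 classifies the limits. Since its graph is a cone, $N'=\partial h$ for a unique closed proper convex $h$ that is positively homogeneous of degree two. Every such $h$ occurs: take $x^*=0$, $\varphi=h$ and $g(x,\xi)=G(x)+\xi$. Fix a nonsingular $\Sigma$ and a Lipschitz, positively homogeneous $G$ that is monotone on $\mathbb R^n$. The limit distributions then correspond one-to-one to those $h$ for which $(G+\partial h)^{-1}(0)=\{0\}$.

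**Remark 4.8.** Example 3.4 shows that A.1 cannot be removed from Theorems 4.2–4.4. The same example with $Eg=T^{-1}$ and $N=0$ shows that a limit distribution does not imply directional differentiability of $Eg$. Two questions are not settled here. One is the converse when $\Sigma$ is singular and A.3 fails. The other is whether the homogeneous function in Theorem 4.5(a) can always be chosen monotone.

## Appendix

The following facts may be found in Rockafellar and Wets [14; Chapter 12]. Fact (M3) is due to Mignot [11].

**(M1)** Every monotone operator has a maximal monotone extension. A monotone $A$ is maximal if and only if $I+\lambda A$ is onto for some, equivalently every, $\lambda>0$. Then $(I+\lambda A)^{-1}$ is single-valued and nonexpansive. A continuous monotone function on $\mathbb R^n$ is maximal. If $A$ is maximal and strongly monotone, then $A^{-1}$ is a Lipschitz function on $\mathbb R^n$.

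**(M2)** A maximal monotone operator has closed graph and convex values. The closure of its domain is convex, and the relative interior of that closure lies in the domain. The operator is locally bounded at interior points of its domain.

**(M3)** A maximal monotone operator is differentiable at Lebesgue-almost every interior point of its domain. By (M2), the points of the domain that are not interior form a null set.

**(M4)** A nonempty graphical limit of maximal monotone operators is maximal monotone. For such operators, graphical convergence $A_k\to A$ is equivalent to pointwise, hence locally uniform, convergence of $(I+A_k)^{-1}$ to $(I+A)^{-1}$. The subdifferentials of closed proper convex functions are exactly the maximal monotone operators that are cyclically monotone, so they too are preserved by nonempty graphical limits.

The last fact we need is also standard. We include its short proof.

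**Proposition A1.** *Let $A$ and $A'$ be maximal monotone operators whose domains have the same closure, with nonempty interior $\Omega$. If $A(w)\cap A'(w)\neq\emptyset$ for all $w$ in a dense subset of $\Omega$, then $A=A'$.*

**Proof.** By (M2), $A(w)\cap A'(w)\ne\emptyset$ for all $w\in\Omega$. Take $p_1\in A(u_1)$, $p_2\in A'(u_2)$, and $p_3\in A(u_3)$ with $u_3\in\Omega$. For $0<\varepsilon<1$, let $\lambda_1=\lambda_2=(1-\varepsilon)/2$ and $\lambda_3=\varepsilon$. Then $w=\sum\lambda_iu_i$ lies in $\Omega$, and for $p\in A(w)\cap A'(w)$ we have
$$0\le\sum_i\lambda_i(p_i-p)\cdot(u_i-w)=\sum_i\lambda_i\,p_i\cdot(u_i-w).$$
As $\varepsilon\downarrow0$, the right side tends to $\frac14(p_1-p_2)\cdot(u_1-u_2)$. Thus the union of the two graphs is monotone, and maximality gives $A=A'$. □
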